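# A Short Proof of the Risk Bounds for Recurrent Neural Networks in Nonlinear Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chen, Shen, and Xiu (2026) bound the predictive risk of a recurrent neural network, fitted by least squares to a nonlinear ARMA process with exogenous variables, by an approximation error plus an estimation error. This paper gives a short proof of that decomposition under exponential α-mixing, with fewer logarithmic factors. The proof rests on a weighted norm that makes the recurrence a contraction and on an elementary doubling argument that replaces the Bernstein inequality for mixing sequences. The accompanying approximation bound for invertible models reduces to one scalar recursion.

**Keywords:** recurrent neural networks, oracle inequality, strong mixing, invertibility.

## 1 Introduction

Moving-average terms make the best forecast of a time series depend on its whole observed past. A recurrent neural network (RNN) carries a summary of that past in its hidden state. Chen, Chen, Shen, and Xiu (2026), henceforth CCSX, show that the predictive risk of a fitted RNN is bounded by an approximation error plus an estimation error. They also bound the approximation error under invertibility. Their argument draws on fifteen supplementary lemmas and on the Bernstein inequality of Merlevède et al. (2009).

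Three observations shorten it.

First, every admissible recurrence is a contraction in one weighted maximum norm. Boundedness, short memory, and continuity in the parameters are then cases of a single inequality. This replaces Lemmas 1, 2, 4, 5, and 7 of CCSX, including their double induction over lags and coordinates.

Second, the noise term is a martingale and needs no mixing. Mixing serves only to compare a nonnegative sum with its mean up to a constant factor, and this can be done directly from the definition of α-mixing. This replaces their Lemmas 6 and 8–11, together with the Bernstein inequality behind them.

Third, if all lagged residuals are refreshed in each round of the approximation, the error obeys $e_n\le\iota+\bar\theta e_{n-1}$. This replaces their Lemmas 13–15.

Theorems 1 and 2 below are proved from first principles. Two published approximation results for feedforward networks are used only to turn them into explicit rates. CCSX import results of the same kind at that step.

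One limitation concerns the comparison. The main text of CCSX was not available to me, and their supplement does not restate the theorems. I have therefore reconstructed the assumptions and target bounds from the supplement and the public summary of the paper. Section 3 matches each bound to the supplement, but I could not check the wording of the original theorems.

Several ideas come from earlier work. The plan of truncating the state and discretizing the class is that of CCSX, as is the use of stacked copies of a shallow network. Rescaling a triangular matrix is a textbook device (Horn and Johnson, 2013, Lemma 5.6.10), and Miller and Hardt (2019) use contraction to truncate RNNs. The Cantor-like sets and dyadic recursion in Lemma 2 come from Merlevède et al. (2009), and the averaging step goes back to Hoeffding (1963, Section 5). Offsetting the noise by a quadratic term follows Liang et al. (2015) and, for dependent data, Ziemann and Tu (2022).

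In related work, Kohler and Krzyżak (2020) obtain rates for RNNs under different structural assumptions, and Jiao et al. (2024) and Yu et al. (2025) do so under β-mixing. Wieck-Sosa and Shalizi (2026) apply the CCSX estimator to predictive states.

Section 2 describes the setting and Section 3 states the results. Section 4 proves two lemmas, and Section 5 completes the proofs.

*Notation.* The Euclidean and maximum norms are $\|\cdot\|$ and $\|\cdot\|_\infty$. The constant $C$ may change between occurrences. It depends on the fixed quantities of the setting, but not on $T$, on $x$, or on the size and parameters of the network. The relation $a\lesssim b$ means $a\le Cb$. Throughout, $T$ exceeds a constant of the same kind.

## 2 Model Setup

### 2.1 Data-Generating Process

The observations $Y_t\in\mathbb R^r$ and $X_t\in\mathbb R^k$ satisfy

$$Y_t=m_t+\varepsilon_t,\qquad m_t=\varphi^\star(Y_{t-1:t-p},\,\varepsilon_{t-1:t-q},\,X_{t-1}),$$

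where $Y_{t-1:t-p}=(Y_{t-1},\dots,Y_{t-p})$. Thus $\varphi^\star$ has $D=(p+q)r+k$ arguments. Put $Z_t=(Y_t,\varepsilon_t,X_t)$, and let $\mathbb E_t$ denote expectation given $(Z_s)_{s\le t}$. Let $\alpha(j)$ be the supremum of $|\mathrm P(E\cap E')-\mathrm P(E)\mathrm P(E')|$ over events $E$ determined by $(Z_s)_{s\le0}$ and $E'$ determined by $(Z_s)_{s\ge j}$.

**Assumption 1.** *The process $(Z_t)_{t\in\mathbb Z}$ is strictly stationary, $\|Z_t\|_\infty\le B$, $\mathbb E_{t-1}\varepsilon_t=0$, and $\alpha(j)\le e^{-\kappa j}$ for some $\kappa>0$.*

In particular, $m_t=\mathbb E_{t-1}Y_t$ and $\|m_t\|_\infty\le B$. The next condition is used only for approximation. Let $\Omega=[-B,B]^{pr}\times[-2B,2B]^{qr}\times[-B,B]^k$.

**Assumption 2** (Invertibility)**.** *There is $\bar\theta\in(0,1)$ such that, on $\Omega$,*

$$\|\varphi^\star(y,e,z)-\varphi^\star(y,e',z)\|_\infty\le\bar\theta\,\|e-e'\|_\infty .$$

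The coordinatewise Lipschitz condition used in Lemma 15 of CCSX implies Assumption 2.

### 2.2 Network Architecture

Let $\sigma(z)=\max(z,0)$ and $\sigma_v(z)=\sigma(z-v)$, applied coordinatewise. A deep neural network (DNN) of depth $d$ and width $w$ is a map

$$z\mapsto W_d\,\sigma_{v_d}W_{d-1}\cdots\sigma_{v_1}W_0z$$

with at most $w$ units in each hidden layer. Depth zero means a linear map. Narrower layers are padded with zeros.

An RNN $f=(\rho,W_h,v_h,\varphi)$ reads $I_t=(Y_{t-1},X_{t-1})$ and forecasts $Y_t$ by $f_t=\varphi(H_t)$, where

$$H_1=0\in\mathbb R^{w_h},\qquad H_t=\Phi_t(H_{t-1}),\qquad \Phi_t(h)=\sigma_{v_h}\big(\rho(I_t)+W_hh\big).$$

**Definition 1.** *Fix $\beta>0$ and $\delta\in(0,1)$, and let $K=T^{5\beta+5}$. For positive integers $d,w,w_h$, the class $\mathcal F$ consists of the RNNs such that:*

*(i) $\rho$ and $\varphi$ are DNNs of depth $d$ and width $w$, with $\|\rho(\cdot)\|_\infty\le K$ and $\|\varphi(\cdot)\|_\infty\le B$;*

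*(ii) every parameter lies in $[-K,K]$;*

*(iii) $W_h$ is upper triangular, with diagonal entries of absolute value at most $1-\delta$.*

The estimator $\hat f$ minimizes $\sum_{t=2}^T\|Y_t-f_t\|^2$ over $\mathcal F$. The predictive risk is

$$R_t(f)=\mathbb E\|m_t-f_t\|^2,\qquad R(f)=R_{T+1}(f).$$

As in the proof of Lemma 10 of CCSX, the parameters are held fixed in this expectation. Thus $R_t(\hat f)$ is the risk of the fitted network on an independent copy of the process.

## 3 Main Theoretical Results

Two quantities govern the estimation error:

$$S=dw^2+w_h^2,\qquad L=(d+w_h+\log T)\log T.$$

Up to constants, $S$ bounds the number of parameters and $L$ bounds the memory of the network.

**Theorem 1.** *Under Assumption 1, for every $x\ge1$, with probability at least $1-4e^{-x}$,*

$$\sup_{t>T}R_t(\hat f)\le 48\inf_{f\in\mathcal F}R(f)+C\,\frac{L(SL+x)}{T}.$$

CCSX take $d\lesssim\log T$ and work with

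$$\Lambda_T=\max(w^2w_h\log T,\;w_h^3)\log^3T,\qquad \Delta_T^2=T^{-1}w_h\Lambda_T\log^3T.$$

For such depths, $L\lesssim w_h\log^2T$ and $SL\lesssim\Lambda_T$. Taking $x=\Lambda_T$ gives, with probability at least $1-4e^{-\Lambda_T}$,

$$\sup_{t>T}R_t(\hat f)\lesssim\inf_{f\in\mathcal F}R(f)+\frac{\Delta_T^2}{\log T}.\tag{1}$$

Their Lemmas 10 and 11 have the same confidence level and the larger remainder $\Delta_T^2\log T$, at each fixed date $T+h$.

The next theorem bounds the infimum by the error of a feedforward network. A *lag vector* is a vector of the form $V_t=(Y_{t-1:t-j},X_{t-1:t-j'})$.

**Theorem 2.** *Let Assumption 1 hold, with $w\ge4(r+k)$ and $w_h\le T$.*

*(i) Let $V_t$ be a lag vector of dimension at most $w_h$. If $\psi$ is a DNN of depth less than $d$ and width $w$, with parameters bounded by $T$, then*

$$\inf_{f\in\mathcal F}R(f)\le\mathbb E\|m_t-\psi(V_t)\|^2.$$

*(ii) Let Assumption 2 hold as well. Suppose that $\psi(z)=\sum_{i=1}^\tau a_i\sigma(b_i^\top z+c_i)$, with $a_i\in\mathbb R^r$, has parameters bounded by $T^{2\beta+2}$ and satisfies $\|\psi-\varphi^\star\|_\infty\le\iota$ on $\Omega$. If $N\ge1$ is an integer with $N(\tau+qr)+pr\le w_h$, then*

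$$\inf_{f\in\mathcal F}R(f)\le r\Big(\frac{\iota}{1-\bar\theta}+B\bar\theta^N\Big)^2.$$

Smoothness yields explicit rates. A function on a box is *$\beta$-Hölder* if its derivatives up to order $\lceil\beta\rceil-1$ are bounded and those of that order are Hölder continuous with exponent $\beta+1-\lceil\beta\rceil$. Put $\nu=\min\{\beta,(D+3)/2\}/D$.

**Corollary 1.** *Let Assumption 1 hold, with $d\asymp\log T$ and $w\ge4(r+k)$. The following bounds hold with probability at least $1-4e^{-\Lambda_T}$.*

*(i) If $V_t$ is a lag vector of fixed dimension $D'\le w_h$ and $F$ is a fixed $\beta$-Hölder function on $[-B,B]^{D'}$, then*

$$\sup_{t>T}R_t(\hat f)\lesssim\mathbb E\|m_0-F(V_0)\|^2+w^{-4\beta/D'}+\frac{\Delta_T^2}{\log T}.$$

*(ii) If Assumption 2 holds and $\varphi^\star$ is $\beta$-Hölder on $\Omega$, then*

$$\sup_{t>T}R_t(\hat f)\lesssim\Big(\frac{w_h}{\log T}\Big)^{-2\nu}\log T+\frac{\Delta_T^2}{\log T}.$$

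The network approximation terms are those supplied by Lemma 3 of CCSX in part (i), and by their Lemmas 12 and 15 in part (ii).

When $q=0$ and $\varphi^\star$ is $\beta$-Hölder, the first term in (i) vanishes for $F=\varphi^\star$. The choice $w\asymp T^{D/(4\beta+2D)}$ and $w_h\asymp\log T$ then gives the rate $T^{-2\beta/(2\beta+D)}$. In (ii), the choice $w\lesssim w_h\asymp T^{1/(2\nu+4)}\log T$ gives $T^{-\nu/(\nu+2)}$. Both rates are up to logarithmic factors.

## 4 Technical Lemmas and Their Proofs

The first lemma is deterministic. For $t\in\mathbb Z$, let

$$f_t^\ell=\varphi\big(\Phi_t\circ\cdots\circ\Phi_{t-\ell+1}(0)\big)$$

be the forecast obtained by restarting the state $\ell$ steps earlier. It is a fixed function of $Z_{t-\ell},\dots,Z_{t-1}$.

**Lemma 1.** *Let $d,w,w_h\le T$. There is a constant $C_0\ge1$ such that, for $\ell=\lceil C_0L\rceil$ and all $f,\bar f\in\mathcal F$:*

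*(i) $\|f_t-f_t^\ell\|_\infty\le1/T$ for all $t>\ell$;*

*(ii) if corresponding parameters of $f$ and $\bar f$ differ by at most $e^{-C_0L}$, then $\|f_t-\bar f_t\|_\infty\le1/T$ for all $t\ge1$.*

*Proof.* Write $M$ for a quantity of the form $e^{CL}$, where $C$ does not depend on $C_0$ and may change between occurrences. Set

$$\lambda=1+2K/\delta,\qquad |h|_*=\max_i\lambda^i|h_i|.$$

Then $\|h\|_\infty\le|h|_*\le M\|h\|_\infty$. Since $W_h$ is upper triangular,

$$\lambda^i|(W_hh)_i|\le\Big(1-\delta+K\sum_{j\ge1}\lambda^{-j}\Big)|h|_*=(1-\delta/2)\,|h|_*.$$

As $\sigma$ is 1-Lipschitz, every $\Phi_t$ contracts $|\cdot|_*$ by the factor $1-\delta/2$. Let $s\ge1$, and let $(G_u)$ be any sequence with $\|G_u-\Phi_u(G_{u-1})\|_\infty\le\eta$ for $s<u\le t$. Summing a geometric series gives

$$\|G_t-H_t\|_\infty\le M\big(e^{-\delta(t-s)/2}\|G_s-H_s\|_\infty+\eta\big).\tag{2}$$

The choice $G\equiv0$, $s=1$, $\eta=2K$ shows that $\|H_t\|_\infty\le M$.

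Next, each layer of a DNN multiplies $\max(1,\|z\|_\infty)$ by at most $2TK$, and $(2TK)^{d+1}\le M$. If the parameters of two layers differ by at most $\xi\ge0$, their outputs at $z$ and $\bar z$ differ by at most $TK\|z-\bar z\|_\infty+\xi(T\|\bar z\|_\infty+1)$. Iterating over the layers gives

$$\|\varphi(z)-\bar\varphi(\bar z)\|_\infty\le M(\|z-\bar z\|_\infty+\xi)\tag{3}$$

for inputs bounded by $M$, and likewise for $\rho$.

For (i), apply (2) to the restarted state, with $s=t-\ell$ and $\eta=0$. By (3), the forecasts differ by at most $Me^{-\delta\ell/2}$.

For (ii), let $\xi=e^{-C_0L}$ and apply (2) to the state $\bar H$ of $\bar f$, with $s=1$. Since $\|\bar H_u\|_\infty\le M$, inequality (3) for $\rho$ allows $\eta=M\xi$. By (3) for $\varphi$, the forecasts differ by at most $M\xi$.

Both bounds are at most $1/T$ when $C_0$ is large. □

The second lemma is the only place where mixing is used.

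**Lemma 2.** *Under Assumption 1, let $\ell\ge\log^2T$ be an integer and let $g_t=g(Z_{t-\ell},\dots,Z_t)\in[0,1]$ have mean $\mu$. For $x\ge1$, with probability at least $1-2e^{-x}$,*

$$\frac{T\mu}4-C\ell x\le\sum_{t=1}^Tg_t\le4T\mu+C\ell x.$$

*Proof. Step 1: Doubling.* Let $b=\lceil2\kappa^{-1}\log T\rceil$. Define sets of integers by

$$A_0=\{0\},\qquad A_j=A_{j-1}\cup\big(A_{j-1}+\max A_{j-1}+\ell+2^jb\big).$$

Then $|A_j|=2^j$ and $\max A_j=(2^j-1)\ell+j2^jb$. Let $J$ be the largest index with $\max A_J\le T/2$, and put $n=2^J\le T$. By maximality, $T/2<2n\big(\ell+(J+1)b\big)$. Since $(J+1)b\lesssim\log^2T\le\ell$, it follows that $T/n\le C\ell$.

Let $U_t$ be either $e^{-g_t}$ or $e^{g_t-1}$, and set $\pi_j=\mathbb E\prod_{t\in A_j}U_t$. The products over the two halves of $A_j$ lie in $[0,1]$ and have mean $\pi_{j-1}$. They depend on stretches of $(Z_t)$ at distance $2^jb$. Writing each product $P$ as $\int_0^1\mathbf 1\{P>u\}\,du$ bounds their covariance by $\alpha(2^jb)$. Hence

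$$\pi_j\le\pi_{j-1}^2+T^{-2\cdot2^j},\qquad\text{and so}\qquad\pi_j^{1/2^j}\le\pi_{j-1}^{1/2^{j-1}}+T^{-2}.$$

Summing over $j\le J$ gives $\pi_J\le(\mathbb EU_0+1/T)^n$. On $[0,1]$ we have $e^{-u}\le1-u/2$ and $e^u\le1+2u$. By stationarity, every translate $\Gamma_s=\sum_{t\in A_J}g_{s+t}$ therefore satisfies

$$\mathbb Ee^{-\Gamma_s}\le e^{1-n\mu/2},\qquad\mathbb Ee^{\Gamma_s}\le e^{3+2n\mu}.\tag{4}$$

*Step 2: Averaging.* Put $\Sigma=\sum_{t=1}^Tg_t$. Because $g_t\ge0$ and $A_J\subset[0,T/2]$,

$$\frac1{\lceil T/2\rceil}\sum_{s=1}^{\lceil T/2\rceil}\Gamma_s\le\frac{2n}T\Sigma,\qquad\frac n{2T}\Sigma\le\frac1{2T}\sum_{s=1-T}^{T}\Gamma_s.$$

By Jensen's inequality, (4) also holds for any average of translates. Thus

$$\mathbb Ee^{-2n\Sigma/T}\le e^{1-n\mu/2},\qquad\mathbb Ee^{n\Sigma/(2T)}\le e^{3+2n\mu}.$$

By Markov's inequality, with probability at least $1-2e^{-x}$,

$$\frac{T\mu}4-\frac T{2n}(1+x)\le\Sigma\le4T\mu+\frac{2T}n(3+x).$$

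The claim follows from $T/n\le C\ell$. □

## 5 Proofs of the Main Results

### 5.1 Proof of Theorem 1

Take $\ell=\lceil C_0L\rceil$ as in Lemma 1, so that $\ell\ge\log^2T\ge\max(p,q)$. All risks are at most $4rB^2$, so the theorem is trivial unless $d,w,w_h,\ell\le T$. Put $\gamma=1/(4rB^2)$. For $f\in\mathcal F$, write $u_t=m_t-f_t$ and

$$Q(f)=\sum_{t=2}^T\|u_t\|^2,\qquad\mathcal E(f)=\sum_{t=2}^T\big(\|Y_t-f_t\|^2-\|\varepsilon_t\|^2\big)=Q(f)+2\sum_{t=2}^T\varepsilon_t^\top u_t.$$

The estimator $\hat f$ minimizes $\mathcal E$. In the first two steps, $f$ is fixed.

*Step 1: The noise.* By convexity, a centered variable $\zeta$ with $|\zeta|\le c$ satisfies $\mathbb Ee^\zeta\le\cosh c\le e^{c^2/2}$. The vector $u_t$ is known at time $t-1$, and $|\varepsilon_t^\top u_t|\le\sqrt rB\|u_t\|$. Therefore

$$\mathbb E_{t-1}\exp\big(\pm2\gamma\varepsilon_t^\top u_t-\gamma\|u_t\|^2/2\big)\le1.$$

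Iterated conditioning and Markov's inequality give, with probability at least $1-2e^{-x}$,

$$|\mathcal E(f)-Q(f)|\le Q(f)/2+x/\gamma.\tag{5}$$

*Step 2: The quadratic term.* Let $g_t=\gamma\|m_t-f_t^\ell\|^2\in[0,1]$, with mean $\mu$. Lemma 1(i) and boundedness give

$$\Big|\gamma Q(f)-\sum_{t=1}^Tg_t\Big|\le C\ell,\qquad\sup_{t>\ell}|\gamma R_t(f)-\mu|\le C/T.\tag{6}$$

Combining (5), (6), and Lemma 2, we have with probability at least $1-4e^{-x}$

$$\tfrac18TR(f)-CLx\le\mathcal E(f)\le6TR(f)+CLx.\tag{7}$$

*Step 3: A union bound.* The parameters range over a cube of side $2K$ and dimension at most $CS$. Cut it into cells of side at most $e^{-C_0L}$, and choose one member of $\mathcal F$ from each cell that contains one. This selects at most $e^{C_1SL}$ networks, for a constant $C_1$.

Apply (7) to each of them, with $x+C_1SL$ in place of $x$. By Lemma 1(ii), $\mathcal E$ and $TR$ vary by at most $C$ among the members of $\mathcal F$ in one cell. Hence, with probability at least $1-4e^{-x}$,

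$$\tfrac18TR(f)-CL(SL+x)\le\mathcal E(f)\le6TR(f)+CL(SL+x)\quad\text{for all }f\in\mathcal F.$$

Since $\mathcal E(\hat f)\le\mathcal E(f)$ for every $f$, the asserted bound holds for $R(\hat f)$. The second inequality in (6) is uniform in $f$, so the bound extends to all $t>T$. □

### 5.2 Proof of Theorem 2

*Step 1: What the class can compute.* Call a list $G_t=(G_{1,t},G_{2,t},\dots)$ of at most $w_h$ sequences *acyclic* if each $G_{i,t}$ equals $\sigma$ applied to a fixed affine function of $I_t$ and $G_{1,t-1},\dots,G_{i-1,t-1}$, with coefficients bounded by $CT^{4\beta+4}$. Let $\psi_0$ be a DNN of depth less than $d$ and width $w$, with parameters bounded by $K$. We claim that, for an acyclic list,

$$\inf_{f\in\mathcal F}R(f)\le\mathbb E\|m_{T+1}-\psi_0(G_{T+1})\|^2.\tag{8}$$

Place the list in the hidden state in reverse order, and set unused coordinates to zero. The affine functions then define a bias $v_h$, an input matrix $W_I$, and a strictly upper triangular $W_h$. The coordinatewise projection onto $[-B,B]$ is the one-layer network

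$$\chi(z)=\sigma(z)-\sigma(z-B)-\sigma(-z)+\sigma(-z-B).$$

Take $\rho=W_I\chi$, and let $\varphi$ apply $\chi\circ\psi_0$ to the stored list. Hidden units are nonnegative, so identity layers bring both depths to $d$. For large $T$, this RNN belongs to $\mathcal F$.

By induction on $i$, the coordinate assigned to $G_i$ equals $G_{i,t}$ for all $t>i$, whatever the initial state. As $w_h\le T$, it follows that $f_{T+1}=\chi(\psi_0(G_{T+1}))$. Projection cannot increase the distance to $m_{T+1}\in[-B,B]^r$, which proves (8).

*Step 2: Part (i).* Add $B$ to the coordinates of $V_t$ and list them by increasing lag. They are nonnegative, and each is either read from $I_t$ or copied from an earlier entry at time $t-1$. The list is thus acyclic. Absorbing the shift into the first bias of $\psi$ changes that bias by at most $BT^2$, so (8) applies.

*Step 3: Part (ii).* If $\iota>(1-\bar\theta)B$, the zero network meets the bound. Otherwise define, for $t\in\mathbb Z$,

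$$m_t^{(0)}=0,\qquad\varepsilon_t^{(n)}=Y_t-m_t^{(n)},\qquad m_t^{(n)}=\psi\big(Y_{t-1:t-p},\,\varepsilon^{(n-1)}_{t-1:t-q},\,X_{t-1}\big).\tag{9}$$

Let $e_n=\sup_t\|m_t^{(n)}-m_t\|_\infty=\sup_t\|\varepsilon_t^{(n)}-\varepsilon_t\|_\infty$, so that $e_0\le B$. If $e_{n-1}\le B$, the argument of $\psi$ in (9) lies in $\Omega$, and Assumption 2 gives

$$e_n\le\iota+\bar\theta e_{n-1}\le B.$$

By induction, $e_N\le\iota/(1-\bar\theta)+B\bar\theta^N$.

It remains to compute $m_t^{(N)}$ from an acyclic list. Start with the coordinates of $Y_{t-j}+B$ for $j=1,\dots,p$. Then, for each $n=1,\dots,N$, append the coordinates of $\varepsilon_{t-j}^{(n-1)}+2B$ for $j=1,\dots,q$, followed by the $\tau$ hidden units of $\psi$ in (9). The list has $pr+N(qr+\tau)$ entries.

Every argument of $\psi$ in round $n$ is affine in $I_t$ and earlier entries at time $t-1$:

- $Y_{t-1}$ and $X_{t-1}$ are read from $I_t$.
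- A lag $j\ge2$ is read from the entry for lag $j-1$.
- $\varepsilon_{t-1}^{(n-1)}=Y_{t-1}-m_{t-1}^{(n-1)}$, and $m_{t-1}^{(n-1)}$ is linear in the hidden units of round $n-1$ (or zero if $n=1$).

The shifted lags are nonnegative, so $\sigma$ leaves them unchanged. All coefficients are bounded by $CT^{4\beta+4}$, since each is a sum of boundedly many terms involving at most two parameters of $\psi$. Hence the list is acyclic. Finally, $m_t^{(N)}$ is linear in its last $\tau$ entries, so (8) and the bound on $e_N$ give the result. □

### 5.3 Proof of Corollary 1

We use two published results. Let $F$ be a real $\beta$-Hölder function on a box in $\mathbb R^D$, for any fixed $D$, and let $n\ge2$ be an integer.

**(A)** (Fan and Gu, 2024, Theorem 4.) Some ReLU network of depth at most $C$ and width at most $Cn$, with parameters bounded by $Cn^C$, approximates $F$ uniformly within $Cn^{-2\beta/D}$.

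**(B)** (Yang and Zhou, 2025, Corollary 2.4.) Some sum of $n$ terms $a\sigma(b^\top z+c)$, with parameters bounded by $Cn^2$, approximates $F$ uniformly within $Cn^{-\nu}\sqrt{\log n}$.

The originals concern the unit cube and the unit ball. They transfer to a box by Whitney extension and an affine change of variables. We apply them to each output coordinate. Since risks are bounded, we may assume $w,w_h\le T$. For the same reason, we may assume that $w$ in part (i), and $w_h/\log T$ in part (ii), exceeds a large constant.

For (i), apply (A) in dimension $D'$, with $n$ a small multiple of $w$. One constant hidden unit supplies any output bias. This gives a DNN of bounded depth $d_0$ and width $w$, with error at most $Cw^{-2\beta/D'}$ and parameters bounded by $T^c$ for a fixed integer $c$.

Divide every weight by $T^c$ and the biases of layer $j$ by $T^{cj}$. By homogeneity of $\sigma$, the output is divided by $T^{c(d_0+1)}$. Restore it with $c(d_0+1)$ further layers, each computing $z\mapsto T\sigma(z)-T\sigma(-z)$. The parameters are now bounded by $T$, and the depth is still bounded, hence less than $d$. Theorem 2(i), the triangle inequality, and (1) give the claim.

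For (ii), take $N=\lceil\log_{1/\bar\theta}T\rceil$ and apply (B) with $n$ a small multiple of $w_h/\log T$. Theorem 2(ii) then applies with $\tau=rn$, $\bar\theta^N\le1/T$, and $\iota\lesssim(w_h/\log T)^{-\nu}\sqrt{\log T}$. Substituting into (1) completes the proof. □
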